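# Count-Transfer Validity: One Featureless Witness Proves Both Converses

Claude

*Autonomous unpublished manuscript*

## Abstract

A conformal score may depend on the class counts of the sample that calibrates it. Chopra (2026) proved a transfer criterion for the validity of such scores and, when $K\alpha\ge1$, exact monotonicity characterizations for separable and normalized scores. We give a simpler, self-contained proof of the whole theorem. The original treats the two converses separately, and the normalized one uses label-revealing features and an algebraic identity. When all rows have the same features, however, they share one normalizer, which cannot affect any rank. The two converses then become one statement, proved by shuffling equally many copies of each label. The sufficient direction keeps the original score comparison and includes its own rank count. The strengthening to accurate, confident classifiers follows without explicit noise estimates.

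## 1 Introduction

The main theorem of Chopra (2026) answers two questions about reusing calibration counts. Which dependence on the counts is safe? For a rule shared by all classes, is any other dependence safe? A direct score comparison answers the first. The second is answered twice, once for separable scores and once for normalized probabilities.

The two families are different, since a normalized probability depends on every count through a denominator that varies from row to row. The original normalized converse works through that denominator. It builds a base classifier that reveals each label, computes two probabilities with different denominators, and orders them by a factorization.

A converse is free to choose its data, and we choose data with no informative features. The denominator is then the same in every row, so a normalized score ranks the rows exactly as a separable score does. This removes the second construction and its algebra.

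An example comes first. Section 3.1 states the theorem at full strength and contains the entire proof, which uses no outside result. Sections 3.2 and 4 are complements that the proof does not need.

## 2 A ten class example without features

Shuffle two copies of each of ten labels. The first nineteen form the calibration sample and the last is the target. At nominal $90\%$, a label is excluded when at least $\lceil20\cdot.9\rceil=18$ calibration scores are strictly below its score. Whatever the shuffle, the target's class has calibration count one and every other class has count two.

| Rows | Separable score $-(c+1)$ | Normalized, weights $c+1$ | Normalized, weights $1/(c+1)$ |
|---|---|---|---|
| Eighteen rows of other classes | $-3$ | $-3/29$ | $-2/21$ |
| Target and its one classmate | $-2$ | $-2/29$ | $-3/21$ |
| Scores strictly below the target | $18$ | $18$ | $0$ |
| Decision for the true label | **Exclude** | **Exclude** | **Include** |

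*Table 1: True-label scores, where $c$ is the count of the row's class and normalized scores are negative probabilities.*

The second rule is the first divided by $29$, so both have zero coverage for the same reason. The general converse uses nothing more.

## 3 Setup and a proof with one witness

**Sampling and scores.** We use the setting of Chopra (2026). Fix $0<\alpha<1$ and labels $[K]$. Rows $1,\dots,n$ are calibration rows, with $n\ge1$, and row $*=n+1$ is the target. Condition throughout on independently fitted information and on any other query features. Under this conditioning the $n+1$ rows are assumed exchangeable.

The marks $V_i=(V_i(h))_{h\in[K]}$ are computed from the pooled features without labels, and permuting the rows permutes the marks. Thus the pairs $(V_i,Y_i)$ are exchangeable. Fixed real measurable functions $\Psi_h$ give the scores

$$
S_i(h;c)=\Psi_h(V_i(h),c),\qquad c=\sum_{i=1}^n e_{Y_i},
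$$

where $e_h$ is the $h$th unit vector. The *separable* and *normalized* families are, respectively,

$$
S_i(h;c)=\phi_h(V_i(h),c_h)
\qquad\text{and}\qquad
S_i(h;c)=-\frac{A_{ih}f_h(c_h)}{\sum_\ell A_{i\ell}f_\ell(c_\ell)}. \tag{1}
$$

In the second family, each $f_h$ is positive and the mark is the positive base row $(A_{i\ell})_\ell$.

A rule is *common* if one function $\phi$, or one function $f$, serves all classes and sample sizes. It is *universally valid* if the set $C_E$ below covers $Y_*$ with probability at least $1-\alpha$ for all sample sizes, exchangeable laws, and permitted marks.

**The ordinary set and its reference.** Put $k=\lceil(n+1)(1-\alpha)\rceil$. The ordinary and leave-self-out sets are defined by

$$
h\in C_E\iff\#\{i\le n:S_i(Y_i;c)<S_*(h;c)\}<k, \tag{2}
$$

$$
h\in C_{\rm loo}\iff\#\{i\le n:S_i(Y_i;c+e_h-e_{Y_i})<S_*(h;c)\}<k. \tag{3}
$$

### 3.1 The transfer criterion and both boundaries

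**Theorem 1** (Chopra, 2026, Theorem 1).

**(a)** *Suppose that*

$$
\Psi_j(v,c+e_j-e_h)\ge\Psi_j(v,c) \tag{4}
$$

*for all marks $v$, count vectors $c$, and classes $j\ne h$ with $c_h\ge1$. Then $C_{\rm loo}\subseteq C_E$ on every sample, and $\Pr\{Y_*\in C_E\}\ge1-\alpha$. The opposite inequality gives the opposite containment, but need not cause undercoverage.*

**(b)** *Condition (4) holds for separable scores if every $\phi_h(v,\cdot)$ is nondecreasing. It holds for normalized scores if every $f_h$ is nonincreasing.*

**(c)** *Let $K\alpha\ge1$ and let the rule be common. Suppose that, for some $m\ge1$, the separable rule has $\phi(v_0,m)<\phi(v_0,m-1)$ at some mark $v_0$, or the normalized rule has $f(m)>f(m-1)$. Then some exchangeable law with $n=Km-1$ gives coverage zero.*

*Consequently, when $K\alpha\ge1$, a common separable rule is universally valid exactly when $\phi$ is nondecreasing in the count, and a common normalized rule exactly when $f$ is nonincreasing.*

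**Proof.** (a) The vector $c$ arises from $c+e_h-e_{Y_i}$ by moving one count from $h$ to $Y_i$, or equals it if $Y_i=h$. So (4) gives

$$
S_i(Y_i;c)\ge S_i(Y_i;c+e_h-e_{Y_i}).
$$

Every row counted in (2) is therefore counted in (3), and $C_{\rm loo}\subseteq C_E$. The opposite inequality exchanges the roles of (2) and (3).

Let $D$ count all $n+1$ true labels. Permuting rows fixes $D$, so the numbers $R_i=S_i(Y_i;D-e_{Y_i})$, $i\le n+1$, are exchangeable. In sorted order, each of the first $k$ has fewer than $k$ entries strictly below it. Hence $R_*$ has this property with probability at least $k/(n+1)\ge1-\alpha$. By (3), that event is $Y_*\in C_{\rm loo}$, which proves coverage. A score that ignores the counts satisfies both (4) and its opposite, so the opposite cannot imply undercoverage.

(b) In both families the score of class $j$ is nondecreasing in $c_j$ and nonincreasing in every other count. For separable scores this is immediate. A normalized score is $-x/(x+y)$, with own weight $x=A_{ij}f_j(c_j)$ and competing weight $y=\sum_{\ell\ne j}A_{i\ell}f_\ell(c_\ell)$, and this expression is nonincreasing in $x$ and nondecreasing in $y$. A transfer raises $c_j$ and lowers $c_h$, so (4) follows.

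(c) Uniformly shuffle $m$ copies of each label and take the last as the target. Make all features constant, with mark $v_0$ in the separable case and base $A\equiv1$ in the normalized case. Every row then gives label $j$ the score $g(c_j)/Z$, where

$$
(g,Z)=\big(\phi(v_0,\cdot),\,1\big)
\qquad\text{or}\qquad
(g,Z)=\Big(-f,\ \sum_\ell f(c_\ell)\Big).
$$

In either case $g(m)<g(m-1)$, and $Z>0$ is shared by all rows and labels. The target's class has count $m-1$ and every other class has count $m$. So all $(K-1)m$ rows of other classes score strictly below the target. Since $K\alpha\ge1$, this integer is at least $Km(1-\alpha)$, hence at least $k$. The true label is excluded on every shuffle.

The two equivalences follow from (a) and (b) in one direction and (c) in the other. $\square$

**Scope.** Ties are allowed throughout. Parts (a) and (b) hold for every $K$ and $\alpha$, permit different functions for different classes, and assume no monotonicity in the mark. In (c), $\alpha<1$ forces $K\ge2$, so $n\ge1$ even when $m=1$. The sample size $Km-1$ is the same as in the original proof.

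### 3.2 Accurate classifiers and why the base does not matter

Beyond the statement of the theorem, Chopra (2026) observes that the normalized failure can occur with continuous features and a perfectly accurate, arbitrarily confident base classifier. This also follows from the featureless witness.

Give row $i$ the feature $X_i=(\log r)e_{Y_i}$, with $r>1$, and use the feature-only base $A_{ij}=\exp(X_{ij})$. Relative to $A\equiv1$, this multiplies the true-label odds $x/y$ of every row by the same number $r$. No comparison between true-label scores changes, so coverage is still zero. The base classifier is now always correct, and its confidence $r/(r+K-1)$ exceeds any prescribed level below one for large $r$.

Exclusion, correctness, and the confidence bound follow from finitely many strict inequalities over finitely many shuffles. Each is continuous in the features. All therefore survive independent uniform noise on $[-\eta,\eta]$ in each feature coordinate, once $\eta>0$ is small enough.

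The noiseless base here is the original normalized witness. Its parameter $r$ thus has no effect on coverage.

## 4 Could a different label law do better?

Only the shuffled labels remain in the witness. The next statement shows that zero coverage requires $K\alpha\ge1$, and that at equality the balanced shuffle is forced.

**Proposition 2** (Zero coverage requires small classes). *Take any scores $\Psi_h$ in the setting of Section 3, and let $D$ count all $n+1$ labels. If $\Pr\{Y_*\in C_E\}=0$, then almost surely $D_h\le\alpha(n+1)$ for every $h$. Hence $K\alpha\ge1$. If $K\alpha=1$, the labels are a uniform shuffle of equally many copies of each class.*

**Proof.** Call row $t$ *missed* if at least $k$ rows $i\le n+1$ satisfy

$$
S_i(Y_i;D-e_{Y_t})<S_t(Y_t;D-e_{Y_t}).
$$

The target is missed exactly when $Y_*\notin C_E$. By exchangeability, almost surely every row is missed.

In a class $h$ that occurs, choose a row $t$ minimizing $S_t(h;D-e_h)$. Only rows of other classes can count against it, so $n+1-D_h\ge k\ge(n+1)(1-\alpha)$. This gives the bound on $D_h$, which is trivial for absent classes.

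Summing over $h$ gives $K\alpha\ge1$. Equality forces $D_h=(n+1)/K$ for all $h$, and exchangeable labels with fixed counts are uniformly shuffled. $\square$

## 5 Related work, limitations, and conclusion

Theorem 1 is due to Chopra (2026), whose proof is the only earlier one we know. The comparison in (a), the monotonicity check in (b), and the balanced witness with constant marks for separable scores all come from that proof. Identical score rows also appear in Appendix E of that paper, in an asymptotic iid calculation. The step added here is to reduce the normalized converse to the separable one, and then to recover accurate classifiers by scaling the odds.

The leave-self-out set and the rank count in (a) are classical (Vovk et al., 2005; Shafer and Vovk, 2008). Waldron (2026) earlier used the same pattern of comparison for one-shot predictors: the test score agrees with a full conformal reference, and the calibration scores dominate their reference values. Letting each row play the target, as in Proposition 2, is a standard device. It is used by Barber et al. (2021), by Bhattacharyya et al. (2026), and in Appendix F of Chopra (2026).

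**What is simpler, and what is unchanged.** The original proof is already short, and its sufficient direction is kept in substance. The saving is in the converses.

| Ingredient | Chopra (2026) | This proof |
|---|---|---|
| Converse arguments | Two, with different bases | One |
| Base for the normalized converse | Label-revealing, with a free parameter | Constant |
| Ordering the normalized scores | Two rational expressions and a factorization | The hypothesis $f(m)>f(m-1)$ itself |
| Strengthening to noisy features | Explicit multiplicative error bounds | Continuity |
| Reference coverage | Cited | Proved in place |

The continuity argument gives no explicit noise radius, whereas the original does. As in the original, the converses range over exchangeable laws and sample sizes, and do not characterize validity for iid data or at one fixed $n$. We do not address the efficiency, transport, or experimental results of that paper.

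Normalization matters for the sufficient direction, where the transfer condition handles it. It can be removed from the converse. Both families fail for one reason: in a balanced sample, holding out the target leaves its class one count short of every other class.

## Reproducibility statement

Every proof is in the text, and Table 1 can be checked by hand. No code or data were used.

## AI use statement

This note was written by an AI system. Its proofs have not been machine verified.
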